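# An Approximation Trichotomy for SHAP Scores of Weighted-Sum Rankings with Histogram Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** When can the importance of a weight in a ranking be computed to within one percent? Standke, Tziavelis, Gatterbauer and Kimelfeld measure this importance by a SHAP score. The score depends on a weight distribution and on an *effect function* that compares a perturbed ranking with the original one. They ask when multiplicative approximation is possible, and what happens when weights are uniform on intervals.

We answer both questions for ranking by weighted sums, with numbers in binary. Each weight is perturbed independently by a scaled copy of a fixed histogram, and its actual value lies inside a bin of positive height. For every effect and every such histogram, exactly one of three cases occurs. (1) The effect is constant and all scores vanish. (2) The effect is, up to sign, a nonzero weighted Kendall distance, and the histogram is symmetric and unimodal about the actual weight. Then exact computation is #P-hard, but there is a deterministic fully polynomial approximation scheme with relative error. (3) In every other case, even the sign of a score is #P-hard to determine.

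In particular, for intervals centered at the actual weights, Kendall's tau and Spearman's rho are approximable. The footrule, Cayley, Hamming, maximum-displacement, position and top-$k$ effects are not, unless NP = RP.

## 1 Introduction

Many published rankings order their items by a weighted sum of attributes. The weights are a matter of judgment, so one would like to know how much each choice matters. Standke et al. [1] formalize this question with the SHAP score [3], following the treatment of query parameters by Grohe et al. [2]. Weights are drawn at random, and an *effect function* measures the resulting change in the ranking. A weight is important if restoring its actual value tends to reduce that change.

For finite distributions and several specific effects, they determine the complexity of exact computation. Summation with binary numbers is the one setting in which every effect they consider is #P-hard. Their open problems include weights that are uniform on intervals, general classes of effects, and a characterization of multiplicative approximability. We treat these three problems together, for that setting.

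**Additive and relative error.** Sampling gives additive approximations [1, 2]. However, scores can be exponentially small, for instance when the ranking is stable, and an additive estimate then says nothing about their ratios. The standard route to relative error in databases is to show that nonzero Shapley values are at least inverse-polynomial [6]. That property fails here. The equivalence between SHAP scores and expectations [4] does not help either, since it uses exact interpolation. On the negative side, Arenas et al. [5] prove inapproximability for DNF formulas, and [1] transfers this to top-$k$ membership under finite distributions. Continuous weights also appear in work on the stability of rankings [17, 18], which concerns the total effect and not its division among the weights.

**Studied effects and distributions.** We allow any rational-valued function of the ranking as an effect. A *weighted Kendall distance* charges a nonnegative price for each pair of rows whose order is reversed (compare [20]). Each weight is its actual value plus an independent, scaled copy of a histogram that we call the *shape*. We assume that the actual value lies in the interior of a bin of positive height.

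**Contributions.** We classify all pairs of an effect and a shape (Theorem 1 and Table 1).

- For weighted Kendall distances and symmetric unimodal shapes, we give a deterministic fully polynomial approximation scheme (FPTAS). The number of rows, the prices and a separate shape for each column may all be part of the input.
- Apart from constant effects and negatives of these distances, nothing else is approximable. The sign of a score is then #P-hard, even though the effect, the shape and the number of rows are fixed.
- The same boundary has a meaning free of complexity assumptions. For a nonconstant effect, scores are never negative exactly when the effect is a weighted Kendall distance and the shape is symmetric and unimodal.

**Table 1.** Results for summation with binary numbers. All entries concern nonconstant effects.

| Effect | Symmetric unimodal shape | Any other shape | Two-point distributions |
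|---|---|---|---|
| ± weighted Kendall (Kendall's tau, Spearman's rho) | **FPTAS**; exact value #P-hard | sign #P-hard | nonzeroness NP-hard |
| All others (footrule, Cayley, Hamming, maximum displacement, position, top-$k$) | sign #P-hard | sign #P-hard | nonzeroness NP-hard |

**Techniques.** For one pair of rows, a marginal contribution is a difference of two tail probabilities. Under symmetric unimodal noise it is nonnegative, by a peakedness argument that goes back to Birnbaum [9]. Each tail has an FPTAS [7, 8], but the two tails may almost cancel. Our main algorithmic lemma shows that the cancellation costs only a polynomial factor once the three widest summands are handled exactly. Its proof uses the classical lifting of uniform variables to the sphere (see [12]). It also adapts the pairing argument that He et al. [10] gave for the planar case of a theorem of Beck [11].

The lower bounds read a count from the leading coefficient of a piecewise polynomial, as in Dyer and Frieze [13]. They recover values from signs by bisection, as in Goldberg and Jerrum [14]. The new part is a geometric argument that supplies the necessary gadgets for every effect and shape outside the tractable class.

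**Organization.** Section 2 fixes notation, and Section 3 states the problems and the trichotomy. Section 4 gives the algorithm, Section 5 the lower bounds, and Section 6 concludes. The remaining proofs are in the Appendix.

## 2 Preliminaries

**Rankings.** A vector $z\in\mathbb R^n$ ranks the rows by increasing entry, with ties broken by index. It is *generic* if its entries are distinct. The *walls* $z_i=z_k$ cut $\mathbb R^n$ into one open *chamber* per ranking. The chamber of the identity is $\mathcal C=\{z: z_1<\dots<z_n\}$.

**Shapes.** A *shape* is a probability density $f$ that is a step function with finitely many rational breakpoints and rational values, and that is constant and positive near $0$. It is *peaked* if it is nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$. It is *symmetric unimodal* if it is peaked and even. Values at breakpoints are ignored.

Let $\Omega$ be the set of breakpoints, with extremes $x_{\min}<0<x_{\max}$. Let $J(x)\ne0$ be the jump at $x\in\Omega$, and let $\beta=-J(x_{\max})>0$ be the height of the last bin. Variables $X,X',X_i,\dots$ have density $f$, and $U,U',U_i,\dots$ are uniform on $[-1,1]$. All of them are independent.

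Write $x_+=\max(x,0)$ and $x_+^0=\mathbb 1_{x>0}$. For nonzero $a_i$ and an integer $r\ge0$, integrating by parts once per variable gives

$$
\mathbb E\Big(z+\sum_{i=1}^k a_iX_i\Big)_+^{r}=\frac{(-1)^k\,r!}{(r+k)!\,a_1\cdots a_k}\sum_{x_1,\dots,x_k\in\Omega}\ \prod_{i}J(x_i)\,\Big(z+\sum_i a_ix_i\Big)_+^{r+k}. \tag{1}
$$

Convolution preserves log-concavity [19]. Hence a nonempty sum $\sum a_iU_i$ has an even log-concave density, which is nonincreasing on $[0,\infty)$.

**Complexity.** Input numbers are rationals in binary, and #P-hardness refers to polynomial-time Turing reductions. An *FPTAS* for a quantity $\phi$ deterministically returns $\tilde\phi$ with $|\tilde\phi-\phi|\le\varepsilon|\phi|$, in time polynomial in the input size and $1/\varepsilon$. An approximation within any positive factor reveals the sign. So if the sign is NP-hard or #P-hard, no randomized polynomial-time algorithm achieves any factor unless NP = RP.

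## 3 Framework and Computational Problems

**Effect functions.** A table $M\in\mathbb Q^{n\times m}$ and weights $w\in\mathbb Q^m$ give the vector of row totals $s=Mw$. We number the rows in the order given by $s$. An *effect* is a function $e$ from the permutations of $[n]$ to $\mathbb Q$. Adding a constant changes no SHAP score, so we assume $e(\mathrm{id})=0$. We write $e(z)$ for the effect of the ranking induced by $z$. Each effect function of [1] gives one such $e$ for every $n$ and every choice of its extra inputs.

An effect is a *weighted Kendall distance* if
$$e(\pi)=\sum_{i<k}c_{ik}\,\mathbb 1_{\pi(i)>\pi(k)}\qquad\text{with all }c_{ik}\ge0 .$$
Kendall's tau has $c_{ik}=1$. By a classical identity, Spearman's rho distance $\sum_i(\pi(i)-i)^2$ has $c_{ik}=2(k-i)$.

**Computing SHAP scores.** Weight $j$ has a *tolerance* $\sigma_j\ge0$ and is distributed as $w_j+\sigma_jX_j$. Let $b_j$ be $\sigma_j$ times column $j$. If exactly the weights in $S$ are random, the expected effect is
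$$g(S)=\mathbb E\,e\Big(s+\sum_{j\in S}X_jb_j\Big).$$
As in [1], the score $\phi_j$ is the Shapley value of $j$ in the game $C\mapsto-g([m]\setminus C)$. Owen's formula [16] gives

$$
\phi_j=\int_0^1\mathbb E\big[g(S_p\cup\{j\})-g(S_p)\big]\,dp, \tag{2}
$$

where $S_p$ contains each column other than $j$ independently with probability $p$.

> **Problem:** $\mathsf{SHAP}\langle e,f\rangle$
> **Fixed:** An effect $e$ on $n$ rows and a shape $f$
> **Input:** A table $M$ with $n$ rows, weights $w$, tolerances $\sigma\ge0$, and a column $j$
> **Goal:** Compute $\phi_j$

The problem $\mathsf{SIGN}\langle e,f\rangle$ asks only whether $\phi_j$ is positive, zero or negative.

Every rational $s\in\mathcal C$ and every list of rational vectors $b_j$ arise from an input. Take the columns $b_j$ with $w_j=\sigma_j=1$, and add the column $s-\sum_jb_j$ with weight $1$ and tolerance $0$. We therefore describe instances by a *base point* $s$ and *columns* $b_j$.

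**Theorem 1.** *For every effect $e$ and shape $f$, exactly one of the following holds.*

1. *The effect is constant, and all scores are zero.*
2. *One of $e,-e$ is a nonzero weighted Kendall distance, and $f$ is symmetric unimodal. Then all scores are nonnegative or all are nonpositive, respectively. The problem $\mathsf{SHAP}\langle e,f\rangle$ is #P-hard and has an FPTAS.*
3. *Neither condition holds. Then both positive and negative scores occur, and $\mathsf{SIGN}\langle e,f\rangle$ is #P-hard.*

The theorem follows from Theorems 3 and 8. By Lemma 11, every nonconstant effect has a nonzero score, so we also obtain the following.

**Corollary 2.** *Let $e$ be nonconstant and let $f$ be a shape. All scores are nonnegative if and only if $e$ is a weighted Kendall distance and $f$ is symmetric unimodal.*

The effects in the last row of Table 1 fall under case 3 already for $n=3$ and $k=1$. For a weighted Kendall distance or its negative, the values on a ranking and on its reverse have a constant sum. The reversed pairs $(123,321)$ and $(213,312)$ give the following sums.

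| Footrule | Cayley | Hamming | Maximum displacement | Top-1 change |
|---|---|---|---|---|
| 4 and 6 | 1 and 3 | 2 and 5 | 2 and 3 | 1 and 2 |

The top-1 difference and the top-1 membership of row 1 are nonzero multiples of the top-1 change. The position effect of row 2 is $\mathbb 1_{\pi(2)>\pi(3)}-\mathbb 1_{\pi(1)>\pi(2)}$, whose prices have opposite signs.

**An example.** Let $M$ have the rows $(4,2,1,0)$, $(0,0,0,8)$ and $(8,0,0,0)$, and let $w=(1,1,1,1)$. The first three weights are uniform on $[0,2]$, and the fourth is fixed. Let $e$ indicate that the winner changes. Row 1 remains first exactly when $4|U_1|+2U_2+U_3\le1$, which gives these values.

| $S$ | $\emptyset$ | $\{1\}$ | $\{2\}$ | $\{1,2\}$ |
|---|---|---|---|---|
| $g(S)$ | $0$ | $3/4$ | $1/4$ | $23/32$ |
| $g(S\cup\{3\})$ | $0$ | $3/4$ | $1/4$ | $17/24$ |

Thus $\phi_3=\frac13\big(\frac{17}{24}-\frac{23}{32}\big)=-\frac1{288}$. Uncertainty in the third weight makes the winner more secure. By Corollary 2, Kendall's tau never produces such a negative score for centered intervals.

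## 4 An Approximation Scheme for SHAP Scores

Call a random variable *layered* if it has the form $RU$, where the *radius* $R\ge0$ is independent of $U$ and has an explicitly given finite rational distribution. Slicing a symmetric unimodal shape horizontally puts it in this form.

**Theorem 3.** *Suppose that the input consists of a table with any number of rows, weights $w$, prices $c_{ik}\ge0$, and an independent layered perturbation of each weight. Then every SHAP score for the weighted Kendall distance is nonnegative and has an FPTAS.*

### 4.1 The Pairwise Case

**Proposition 4.** *Given $t\ge0$ and independent layered variables $Z_0,\dots,Z_{m-1}$, put $Z=Z_1+\dots+Z_{m-1}$. Then*
$$\Delta=\mathbb P[Z+Z_0>t]-\mathbb P[Z>t]$$
*is nonnegative and has an FPTAS.*

It is not enough to approximate the two terms separately. For $Z=U_1+U_2$, $t=1$ and $Z_0=aU_0$ with $a\le1$, they are $\frac18+\frac{a^2}{24}$ and $\frac18$, and $a$ may be exponentially small.

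If $Z$ has density $f_Z$ and $Z_0=a_0U_0$ with $a_0>0$, then Fubini's theorem gives

$$
\Delta=\frac12\int_0^{a_0}\Big(1-\frac v{a_0}\Big)\big(f_Z(t-v)-f_Z(t+v)\big)\,dv. \tag{3}
$$

Write $T_W(x)=\mathbb P[W>x]$. We call $\tilde W$ *$(\eta,\zeta)$-close* to $W$ if $|T_{\tilde W}(x)-T_W(x)|\le\eta T_W(x)+\zeta$ for all $x$. Adding the same independent variable to both preserves closeness.

We need two lemmas, proved in Appendix A. The first is a form of the rounding technique of [7, 8]. The second limits cancellation.

**Lemma 5.** *Let $W$ be a sum of at most $m$ given independent layered variables, and let $\eta,\zeta\in(0,1)$. A symmetric, finitely supported $\tilde W$ that is $(\eta,\zeta)$-close to $W$ can be computed in time polynomial in the input size, $1/\eta$ and $\log(1/\zeta)$.*

**Lemma 6.** *Let $V=\sum_{i=1}^{N-1}c_iU_i$, where $N\ge2$ and $0<c_i\le h$. Put $I(x)=T_V(x-h)-T_V(x+h)$. For all $x\ge0$ and $x'\ge x+2h$,*
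$$I(x)-I(x')\ \ge\ \frac{T_V(x-h)}{16N^4}.$$

The next lemma is the core of the algorithm. Its relative error does not depend on the ratios between $t$ and the radii.

**Lemma 7.** *Let $t\ge0$, $a_0>0$ and $a_1\ge a_2\ge a_3>0$. Let $W$ be a sum of at most $m-4$ independent layered variables with radii at most $a_3$. Write $\Delta(W)$ for the value of $\Delta$ when $Z_0=a_0U_0$ and $Z=a_1U_1+a_2U_2+a_3U_3+W$. If $\tilde W$ is bounded, symmetric and $(\eta,\zeta)$-close to $W$, then*
$$|\Delta(\tilde W)-\Delta(W)|\le 64m^4\eta\,\Delta(W)+\zeta a_0/a_1 .$$

*Proof.* If $t=0$, both values vanish by (3), so assume $t>0$. For positive $l_1,\dots,l_5$, let $\varphi$ be the density of $W+l_3U+l_4U'+l_5U''$, and define
$$\Phi(l_1,\dots,l_5)=l_3l_4l_5\big(\varphi(l_1-l_2)-\varphi(l_1+l_2)\big).$$
Convolving three intervals gives
$$l_3l_4l_5\,\varphi(x)=\tfrac1{16}\sum_{\epsilon_3,\epsilon_4,\epsilon_5=\pm1}\epsilon_3\epsilon_4\epsilon_5\,\mathbb E(x+\epsilon_3l_3+\epsilon_4l_4+\epsilon_5l_5-W)_+^2 .$$
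Since $\varphi$ is even, it follows that
$$\Phi=-\frac1{32}\sum_{\epsilon\in\{\pm1\}^5}\epsilon_1\cdots\epsilon_5\ \mathbb E\Big(\sum_i\epsilon_il_i-W\Big)_+^2 .$$
Hence $\Phi$ is symmetric in all five arguments. The same holds with $\tilde W$ in place of $W$.

Fix $v\in(0,a_0)$, and sort $t,v,a_1,a_2,a_3$ as $l_1\ge\dots\ge l_5$. Then $l_3\ge a_3$, $l_4\le a_2$ and $l_5\le a_3$. Put $V=W+l_4U'+l_5U''$ and $h=l_3$, and define $I$ as in Lemma 6. The density of $V+hU$ is $I/(2h)$, so the symmetry of $\Phi$ yields

$$
f_Z(t-v)-f_Z(t+v)=\frac{l_4l_5}{2a_1a_2a_3}\big(I(l_1-l_2)-I(l_1+l_2)\big). \tag{4}
$$

The bracket is a signed sum of four values of $T_V$, the largest being $T^*=T_V(l_1-l_2-h)$. Replacing $W$ by $\tilde W$ therefore changes it by at most $4\eta T^*+4\zeta$.

Lemma 6 applies for every outcome of the radii of $W$, with $N\le m$. Averaging over these outcomes shows that the bracket is at least $T^*/(16m^4)$. The prefactor in (4) is at most $1/(2a_1)$. So (4) changes by at most $64m^4\eta$ times its value, plus $2\zeta/a_1$. Substituting into (3) proves the lemma. ∎

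*Proof of Proposition 4.* Condition on all radii. If $Z=0$, then $\Delta=\mathbb P[Z_0>t]\ge0$. Otherwise $f_Z$ is even and nonincreasing on $[0,\infty)$, so $\Delta\ge0$ by (3). By (1), each conditional value is a rational of polynomial bit length, and so is the probability of each outcome of the radii. Hence $\Delta$ is either $0$ or at least an explicit $\Delta_0=2^{-\mathrm{poly}}$.

Order $Z_1,\dots,Z_{m-1}$ by decreasing radius, breaking ties by index. Partition the outcomes according to the radius $a_0$ of $Z_0$ and the indices and radii of the first three variables of positive radius. If there are fewer than three, record all of them. There are polynomially many parts. Each is a product event, so its probability is easy to compute and the radii remain independent within it.

A part with $a_0=0$ contributes nothing. A part with fewer than three positive radii is evaluated exactly by (1). In every other part, apply Lemma 5 to the sum $W$ of the unrecorded variables. Then compute $\Delta(\tilde W)$ exactly, by applying (1) at each atom of $\tilde W$.

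Assume $\varepsilon\le1/4$. Take $\eta=\varepsilon/(128m^4)$, and take $\zeta$ with $\zeta a_0/a_1\le\varepsilon\Delta_0/2$ in every part. By Lemma 7, the weighted sum of the results is within $\frac\varepsilon2(\Delta+\Delta_0)$ of $\Delta$. Return $0$ if this sum is below $\Delta_0/2$, and return the sum otherwise. ∎

### 4.2 From Pairs to Rankings

*Proof of Theorem 3.* Scores are linear in the effect and the prices are nonnegative, so it suffices to treat one pair $i<k$. Put $t=s_k-s_i\ge0$. Each random weight adds a layered variable to the difference between the totals of rows $i$ and $k$. The pair is reversed exactly when these variables sum to more than $t$.

By (2), the score is $\int_0^1\Delta_p\,dp$. Here $\Delta_p$ is an instance of Proposition 4 in which the radius of each column other than $j$ is replaced by $0$ with probability $1-p$.

The function $p\mapsto\Delta_p$ is a nonnegative combination of the functions $p^r(1-p)^{m-1-r}$. Each of them is unimodal and at most $1/\binom{m-1}{r}$, which is $m$ times its integral. Its total variation is thus at most $2m$ times its integral. A Riemann sum with $K$ equally spaced nodes therefore has relative error at most $2m/K$. Take $K=\lceil 8m/\varepsilon\rceil$, and evaluate each node with relative error $\varepsilon/2$. ∎

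## 5 Intractable Cases for SHAP Scores (and Their Signs)

**Theorem 8.** *Let $e$ be nonconstant and let $f$ be a shape. Then $\mathsf{SHAP}\langle e,f\rangle$ is #P-hard. Suppose further that neither $e$ nor $-e$ is a weighted Kendall distance, or that $f$ is not symmetric unimodal. Then both signs occur, and $\mathsf{SIGN}\langle e,f\rangle$ is #P-hard.*

We may negate $e$ freely. Rescaling $X$ and the columns in opposite ways, we may also assume that $\Omega$ consists of integers in $[-L,L]$.

### 5.1 From Gadgets to Hardness

All reductions of Theorem 8 start from one quantity. Below, $\xi_i,\xi',\xi''$ are independent Bernoulli variables with mean $p$.

**Lemma 9.** *Fix a rational polynomial $\omega$ that is positive on $(0,1)$, and an independent random variable $V$ with $|V|\le1/4$. For positive integers $a_1,\dots,a_N$, put $Z_p=\sum_i\xi_ia_iX_i$ and*
$$Q(\tau)=\int_0^1\omega(p)\,\mathbb E(Z_p+V-\tau)_+\,dp .$$
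*Given the $a_i$, $\tau$ and $\varepsilon>0$ in binary, it is #P-hard to compute $Q(\tau)$ with additive error $\varepsilon$.*

For a list $A$ of vectors, let $G_A(z)=\mathbb E\,e\big(z+\sum_{b\in A}X_bb\big)$.

**Definition 10.** A *gadget* for $e$ consists of a point $s\in\mathcal C$, a direction $y$ and a finite list $B$ of columns, all rational, with the following properties.

- For each sublist $A\subseteq B$, the function $\psi_A(x)=G_A(s+xy)$ is continuous near $0$ and agrees with a rational polynomial on each side of $0$ there.
- The *kinks* $\psi_A'(0+)-\psi_A'(0-)$ are nonnegative and not all zero.

The *curvature* of the gadget is
$$\Gamma=\sum_{A\subseteq B}\frac{|A|!\,(|B|-|A|)!}{(|B|+1)!}\,\psi_A''(0-).$$

A kink lets many tiny columns parallel to $y$ contribute a multiple of $Q(\tau)$ to a score. Negative curvature supplies a known term of the opposite sign, against which $Q(\tau)$ can be compared. A kink is always available.

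**Lemma 11.** *If $e$ is nonconstant, then $e$ or $-e$ has a gadget with one column such that, near $0$, $\psi_\emptyset=0$ and $\psi_B(x)=\kappa x_+$ for some $\kappa>0$.*

*Proof.* Choose a generic rational $b$ with $e(b)\ne0$ and a rational $s\in\mathcal C$. Let $(-r_-,r_+)$ be the largest interval around $0$ on which the step function $x\mapsto e(s+xb)$ vanishes almost everywhere. Then $r_+$ is finite. After moving $s$ slightly along $b$, the numbers $r_+/x_{\max}$ and $r_-/|x_{\min}|$ differ. Let $\lambda$ be the smaller one. The support of $\lambda X$ touches exactly one end of the interval. Take $B=\{\lambda b\}$, and let $y=\pm b$ point toward that end. ∎

**Lemma 12.** *Suppose that $\mathbb EX=0$. If $e$ has a gadget, then $\mathsf{SHAP}\langle e,f\rangle$ is #P-hard. If it has a gadget of negative curvature, then both signs occur and $\mathsf{SIGN}\langle e,f\rangle$ is #P-hard.*

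**Lemma 13.** *If $\mathbb EX\neq0$ and $e$ is nonconstant, then both signs occur and $\mathsf{SIGN}\langle e,f\rangle$ is #P-hard.*

### 5.2 Finding Negative Curvature

**Lemma 14.** *For every shape, if neither $e$ nor $-e$ is a weighted Kendall distance, then one of them has a gadget of negative curvature.*

The proof integrates $e$ along lines and half-lines, which gives piecewise linear functions of the starting point. Either these functions yield a gadget, or the jump of $e$ across each wall is the same along the whole wall. In the second case the jumps are the prices of a weighted Kendall distance, up to a common sign.

**Lemma 15.** *If $e$ is a nonzero weighted Kendall distance and $f$ is not symmetric unimodal, then $e$ or $-e$ has a gadget of negative curvature.*

Lemmas 9 and 12–15 are proved in Appendix B.

*Proof of Theorem 8.* If $\mathbb EX\ne0$, apply Lemma 13. Otherwise, Lemmas 11 and 12 give the first claim, and Lemmas 12, 14 and 15 give the second. ∎

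### 5.3 Finite Distributions

For the finite distributions of [1], the approximable case disappears. This is the argument known for power indices of weighted voting games [15], placed at a wall.

**Proposition 16.** *Let $e$ be nonconstant, and let each $X_j$ be uniform on $\{0,1\}$. Then it is NP-hard to decide whether a score is nonzero.*

*Proof.* Choose rational $s\in\mathcal C$ and generic rational $b$ such that $x\mapsto e(s+xb)$ has a nonzero jump at some $x_0>0$. Given a Subset Sum instance $\alpha_1,\dots,\alpha_k$ with target $\theta$, use the columns
$$\big(x_0-\delta(\theta+\tfrac12)\big)b,\quad \delta\alpha_1b,\ \dots,\ \delta\alpha_kb,\quad \delta b .$$
Here $\delta$ is a small constant divided by $1+\theta+\sum_i\alpha_i$. Switching on the last column changes the effect exactly when the first column is on and the active $\alpha_i$ sum to $\theta$. The change is always the jump at $x_0$. So the last column has a nonzero score exactly when the instance is solvable. ∎

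## 6 Conclusions

For weighted sums with binary numbers and independent histogram perturbations, multiplicative approximability coincides with scores having a fixed sign, assuming NP ≠ RP. This gives a reason to prefer Kendall's tau or Spearman's rho, together with symmetric unimodal uncertainty. Their scores split the expected distance into nonnegative shares, and even the smallest share can be approximated with relative error.

Our lower bounds use binary numbers in an essential way. We have not classified multiplicative approximation for unary inputs, for maximum and lexicographic rankings, or for dependent weights. We also made no attempt to optimize the degree of the polynomial in Theorem 3.

## References

1. C. Standke, N. Tziavelis, W. Gatterbauer, B. Kimelfeld. The importance of parameters in ranking functions. arXiv:2601.06001, 2026.
2. M. Grohe, B. Kimelfeld, P. Lindner, C. Standke. The importance of parameters in database queries. ICDT 2024.
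3. S. Lundberg, S.-I. Lee. A unified approach to interpreting model predictions. NeurIPS 2017.
4. G. Van den Broeck, A. Lykov, M. Schleich, D. Suciu. On the tractability of SHAP explanations. *JAIR*, 2022.
5. M. Arenas, P. Barceló, L. Bertossi, M. Monet. On the complexity of SHAP-score-based explanations: tractability via knowledge compilation and non-approximability results. *JMLR*, 2023.
6. E. Livshits, L. Bertossi, B. Kimelfeld, M. Sebag. The Shapley value of tuples in query answering. *LMCS*, 2021.
7. P. Gopalan, A. Klivans, R. Meka, D. Štefankovič, S. Vempala, E. Vigoda. An FPTAS for #Knapsack and related counting problems. FOCS 2011.
8. J. Li, T. Shi. A fully polynomial-time approximation scheme for approximating a sum of random variables. arXiv:1303.6071, 2013.
9. Z. W. Birnbaum. On random variables with comparable peakedness. *Ann. Math. Statist.*, 1948.
10. X. He, T. Juškevičius, B. Narayanan, S. Spiro. On the reverse Littlewood–Offord problem of Erdős. arXiv:2408.11034, 2024.
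11. J. Beck. On a geometric problem of Erdős, Sárközy, and Szemerédi concerning vector sums. *European J. Combin.*, 1983.
12. H. König, S. Kwapień. Best Khintchine type inequalities for sums of independent, rotationally invariant random vectors. *Positivity*, 2001.
13. M. Dyer, A. Frieze. On the complexity of computing the volume of a polyhedron. *SIAM J. Comput.*, 1988.
14. L. A. Goldberg, M. Jerrum. The complexity of computing the sign of the Tutte polynomial. *SIAM J. Comput.*, 2014.
15. Y. Matsui, T. Matsui. NP-completeness for calculating power indices of weighted majority games. *Theoret. Comput. Sci.*, 2001.
16. G. Owen. Multilinear extensions of games. *Management Science*, 1972.
17. A. Asudeh, H. V. Jagadish, G. Miklau, J. Stoyanovich. On obtaining stable rankings. *PVLDB*, 2018.
18. H. Chen, H. V. Jagadish. The general stability of ranking. arXiv:2607.01546, 2026.
19. A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.
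20. R. Kumar, S. Vassilvitskii. Generalized distances between rankings. WWW 2010.

## A Proofs Omitted from Section 4

*Proof of Lemma 5.* Let $a$ be the smallest positive radius in the input; if there is none, $W=0$. Put $\eta'=\eta/(2m)$, $\zeta'=\zeta/(4m)$ and $\delta=a\zeta'$. Let $K$ be the least integer with $(1-\eta')^K\le\zeta'$. Starting from $0$, we add the summands one at a time and maintain a symmetric $\tilde W$ supported on $\delta\mathbb Z$.

Let $W'$ be $\tilde W$ plus the next summand, and let $A(x)=\mathbb P[|W'|>x]$ for $x\ge0$. This function can be evaluated exactly. It is nonincreasing and right-continuous, and it is $(1/a)$-Lipschitz between consecutive grid points.

To define $\tilde A(x)$, round $x$ down to the grid, evaluate $A$, and round the value down to the set $\{0\}\cup\{(1-\eta')^i:0\le i\le K\}$. Then $|\tilde A-A|\le\eta'A+2\zeta'$. The at most $K+1$ jumps of $\tilde A$ are found by binary search. The new $\tilde W$ is the symmetric variable with $\mathbb P[|\tilde W|>x]=\tilde A(x)$.

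This variable is $(\eta',2\zeta')$-close to $W'$. For $x\ge0$ this is immediate. For $x<0$ it follows from symmetry and $T_{W'}(x)\ge1/2$. After $m$ steps, the relative error is at most $(1+\eta')^m-1\le\eta$, and the additive error is at most $4m\zeta'=\zeta$. The rounding keeps all bit lengths polynomial. ∎

*Proof of Lemma 6.* The function $I/(2h)$ is the density of $V+hU$. So $I$ is continuous, even and log-concave, and it vanishes outside $(-Nh,Nh)$. In the sum $T_V(x-h)=\sum_{i\ge0}I(x+2ih)$, at most $N$ terms are nonzero, and the first is the largest. Hence $I(x)\ge T_V(x-h)/N$.

Log-concavity gives $I(x')\le I(x+2h)\le I(x)\,I(2h)/I(0)$. Since $I(0)\le1$, it remains to show that

$$
I(0)-I(2h)\ge\frac1{16N^3}. \tag{5}
$$

Sort the $N$ radii of $V+hU$ as $h=r_1\ge\dots\ge r_N$, and append a zero if $N$ is odd. Let the $\theta_i$ be independent and uniform on the unit sphere in $\mathbb R^3$, and put $\Lambda=\|\sum_ir_i\theta_i\|$.

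By Archimedes' theorem, a coordinate of $\theta_i$ is uniform on $[-1,1]$. The first coordinate of $\sum_ir_i\theta_i$ is therefore distributed as $V+hU$. By rotation invariance it is also distributed as $\Lambda U$. Thus $I(x)=h\,\mathbb E[\mathbb 1_{\Lambda>|x|}/\Lambda]$, and
$$I(0)-I(2h)=h\,\mathbb E[\mathbb 1_{\Lambda\le2h}/\Lambda]\ge\tfrac12\,\mathbb P[\Lambda\le2h].$$

The vectors $Y=\sum_ir_{2i}\theta_{2i-1}$ and $Y'=-\sum_ir_{2i}\theta_{2i}$ are independent and identically distributed, and
$$\Lambda\le\|Y-Y'\|+\sum_i(r_{2i-1}-r_{2i})\le\|Y-Y'\|+h .$$
Both lie in $[-Nh/2,Nh/2]^3$. Split this cube into $(2N)^3$ cells of side $h/2$, each of diameter less than $h$. By Cauchy–Schwarz, $Y$ and $Y'$ fall in the same cell with probability at least $(2N)^{-3}$. In that event $\Lambda\le2h$, which proves (5). ∎

## B Proofs Omitted from Section 5

### B.1 The Reductions

*Proof of Lemma 9.* Condition on the $\xi_i$ and on $V$, and apply (1) with $r=1$. This shows that $Q$ is a polynomial of degree at most $N+1$ on each interval $[i+\frac14,i+\frac34]$ with $i\in\mathbb Z$. Only the outcome in which all $\xi_i$ equal $1$ contributes to the coefficient of $\tau^{N+1}$, and $V$ does not affect that coefficient.

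For an integer $\tau_0$, the coefficients on the two neighboring intervals differ by

$$
\pm\frac{\int_0^1\omega(p)p^N\,dp}{(N+1)!\,a_1\cdots a_N}\ \sum_{x\in\Omega^N:\ \sum a_ix_i=\tau_0}\ \prod_iJ(x_i). \tag{6}
$$

Each coefficient is a rescaled finite difference of $N+2$ equally spaced values of $Q$. So approximations of $Q$ with polynomially many bits determine the sum in (6) to any polynomial number of bits.

We reduce from the #P-hard problem of counting the subsets of positive integers $\alpha_1,\dots,\alpha_k$ with sum $\theta$. Call $x_{\max}-x$ the *deficit* of $x\in\Omega$, and let $d$ be the least positive deficit. Take an integer $D>2L(2+\theta+\sum_i\alpha_i)$, put $N=2k$, and set
$$a_{2i-1}=D^i+\alpha_i,\qquad a_{2i}=D^i,\qquad \tau_0=x_{\max}\sum_{i=1}^Na_i-d\Big(\theta+\sum_{i=1}^kD^i\Big).$$

Write the equation $\sum a_ix_i=\tau_0$ in terms of deficits. There are no carries in base $D$. Digit $i\ge1$ forces one of $x_{2i-1},x_{2i}$ to have deficit $d$ and the other to have deficit $0$. Digit $0$ says that the $\alpha_i$ for which $x_{2i-1}$ has deficit $d$ sum to $\theta$. The sum in (6) is therefore the desired count times the known nonzero number $\big(J(x_{\max})J(x_{\max}-d)\big)^k$. ∎

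In the next two proofs, we are given an instance of Lemma 9 and put $H=L\sum_ia_i+|\tau|+1$. Implied constants depend only on $e$, $f$ and the gadget.

*Proof of Lemma 12.* Since $\mathbb EX=0$, the function $x\mapsto\mathbb E(X-x)_+-(-x)_+$ is continuous, nonnegative and supported in $[-L,L]$. Its integral is $\mathbb EX^2/2$. Let $X^*$ have density proportional to it. For $c>0$ and a continuous piecewise polynomial $\psi$,

$$
\mathbb E\,\psi(x+cX)-\psi(x)=\tfrac12c^2\,\mathbb E[X^2]\ \mathbb E\,\psi''(x+cX^*). \tag{7}
$$

Here a point mass of $\psi''$ contributes its weight times the density of $x+cX^*$ at that point. Indeed, (7) holds for affine functions and for the functions $(x-a)_+$, and on a bounded interval $\psi$ is a superposition of these.

Put $\Psi_p=\sum_{A\subseteq B}p^{|A|}(1-p)^{|B|-|A|}\psi_A$. Its kink $\kappa(p)$ at $0$ is a polynomial that is positive on $(0,1)$, and $\int_0^1\Psi_p''(0-)\,dp=\Gamma$. We use Lemma 9 with $\omega(p)=p^2\kappa(p)$ and $V=X^*/(4L)$.

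Let $\delta$ be small and let $0<\eta<\delta/H$. Build the instance with base point $s-(2\delta x_{\max}+\eta\tau)y$ and the following columns:

- the columns of $B$;
- two copies of $\delta y$;
- the columns $\eta a_1y,\dots,\eta a_Ny$;
- the column $\eta y/(4L)$, whose score we query.

All displacements along $y$ caused by the base shift and the last three groups are $O(\delta)$. By (2) and (7), the score is a known positive multiple of $\int_0^1\mathbb E\,\Psi_p''(Y_p)\,dp$, where
$$Y_p=\delta(\xi'X'+\xi''X''-2x_{\max})+\eta(Z_p+V-\tau).$$

Unless $\xi'=\xi''=1$, we have $Y_p\le-\delta+\eta H<0$. The variable $\delta(2x_{\max}-X'-X'')$ has density $\beta^2u_+/\delta^2$ at every $u\le\delta$. Hence the density of $Y_p$ at $0$ is
$$p^2\beta^2\eta\,\delta^{-2}\,\mathbb E(Z_p+V-\tau)_+ ,$$
and $\mathbb P[Y_p\ge0]=O(\eta^2H^2/\delta^2)$. Apart from its point mass at $0$, $\Psi_p''$ is bounded near $0$ and Lipschitz on each side. Therefore

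$$
\int_0^1\mathbb E\,\Psi_p''(Y_p)\,dp=\frac{\beta^2\eta}{\delta^2}\,Q(\tau)+\Gamma+O\Big(\delta+\frac{\eta^2H^2}{\delta^2}\Big). \tag{8}
$$

Assume $\varepsilon<1$, and let $\delta$ be a sufficiently small constant times $(\varepsilon/H)^2$. With $\eta=\delta^2$, the exact score gives $Q(\tau)$ to within $\varepsilon$. This proves the first claim.

Now let $\Gamma<0$. We have $0\le Q(\tau)=O(H)$. For a threshold $\vartheta$ with $\varepsilon\le\vartheta=O(H)$, choose $\eta=|\Gamma|\delta^2/(\beta^2\vartheta)$. Then (8) equals
$$|\Gamma|\Big(\frac{Q(\tau)}\vartheta-1\Big)+O(\delta).$$
Whenever $|Q(\tau)-\vartheta|\ge\varepsilon$, the score has the sign of $Q(\tau)-\vartheta$. Bisection on $\vartheta$ thus finds $Q(\tau)$ to within $O(\varepsilon)$, using polynomially many sign queries. Thresholds on either side of a positive value of $Q$ show that both signs occur. ∎

*Proof of Lemma 13.* Let $\mu=\mathbb EX$, and choose $c\in\{\pm1\}$ with $c\mu<0$. The function
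$$h(x)=\mathbb E(x+cX)_+-x_+$$
is bounded and 1-Lipschitz. It is $0$ for $x\le-L$, positive at $0$, and equal to $c\mu$ for $x\ge L$.

For a constant $r$, let $Y_p=-c\sum_{i=1}^r\xi_i'X_i'$, with fresh independent variables. Define
$$\chi_\eta(\theta)=\int_0^1p\,\mathbb E\,h\big(\theta Y_p+\eta(Z_p-\tau)\big)\,dp .$$
We have $\chi_0(0)>0$, and
$$\lim_{\theta\to\infty}\chi_0(\theta)=\int_0^1p\,\big(h(0)(1-p)^r+c\mu\,\mathbb P[Y_p>0]\big)\,dp .$$
By the law of large numbers, this limit tends to $c\mu/2<0$ as $r\to\infty$. Fix $r$ and rationals $0<\theta_0<\theta_1$ with $\chi_0(\theta_0)>0>\chi_0(\theta_1)$. These signs persist for $\chi_\eta$ when $\eta H$ is small.

Take the gadget of Lemma 11. Shorten $y$ by a constant factor, so that the formulas of that lemma hold for $|x|\le L+r\theta_1L+1$. Use the base point $s-\eta\tau y$, the gadget's column, $r$ copies of $-c\theta y$, the columns $\eta a_iy$, and the queried column $cy$. By (2), the score is a fixed positive multiple of $\chi_\eta(\theta)$. So both signs occur. Since $\chi_\eta$ is $rL$-Lipschitz, bisection with $O(\log(1/\eta))$ sign queries finds $\theta\in[\theta_0,\theta_1]$ with $|\chi_\eta(\theta)|\le\eta^2$.

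Write $\mathbb E\,h(x+\theta Y_p)=D_p(x)-(1-p)^rx_+$. Every term of $D_p$ is $x_+$ convolved with a bounded density. So $D_p'$ is Lipschitz, uniformly in $p$ and $\theta\in[\theta_0,\theta_1]$. Taking $\omega(p)=p(1-p)^r$ and $V=0$ in Lemma 9, we obtain
$$\chi_\eta(\theta)=-\eta\,Q(\tau)+\int_0^1p\Big(D_p(0)+\eta D_p'(0)\big(p\mu\textstyle\sum_ia_i-\tau\big)\Big)dp+O(\eta^2H^2).$$
The function $D_p$ involves only $r+1$ copies of $X$, so (1) evaluates the integral exactly in polynomial time. This determines $Q(\tau)$ to within $O(\eta H^2)$, and $\eta$ may be exponentially small. ∎

### B.2 The Gadgets

Fix a generic $b$. The line $x\mapsto z+xb$ crosses the wall $z_i=z_k$ at time
$$\tau_{ik}(z)=-\frac{z_i-z_k}{b_i-b_k}.$$
When these times are distinct, let $d_{ik}(z)$ be the jump of $e(z+xb)$ at $\tau_{ik}(z)$. It depends only on the order of the times and on the chamber of $b$. For $\theta>0$ we then have

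$$
G_{\theta b}(z)=e(-b)+\sum_{i<k}d_{ik}(z)\,\mathbb P\big[X>\tau_{ik}(z)/\theta\big]. \tag{9}
$$

Define
$$F_b(z)=\int_{-\infty}^\infty\big(e(z+xb)-e(xb)\big)dx,\qquad P_b(z)=\int_0^\infty\big(e(z+xb)-e(b)\big)dx .$$
Both are positively homogeneous, and they are continuous by dominated convergence. They are also piecewise linear, because for distinct crossing times
$$F_b=-\sum_{i<k}d_{ik}\tau_{ik},\qquad P_b=-\sum_{i<k}d_{ik}(\tau_{ik})_+ .$$

We use three observations.

- **(a)** $F_b(z+xb)=F_b(z)+x\,(e(b)-e(-b))$.
- **(b)** On any bounded set, $G_{Kb}=\text{const}+\frac{f(0)}KF_b$ for all large $K$. This follows from (9), since $f$ is constant near $0$.
- **(c)** Let $\Phi$ be $F_b$ or $P_b$. The slope of $x\mapsto\Phi(z+xy)$ changes by $\Phi(y)+\Phi(-y)$ in total. Suppose that all its breakpoints, divided by $\lambda>0$, lie inside the bin of $f$ that contains $0$. Then $x\mapsto\mathbb E\,\Phi(z+(x+\lambda X)y)$ is quadratic near $0$, with second derivative $f(0)(\Phi(y)+\Phi(-y))/\lambda$.

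*Proof of Lemma 14.* For generic $z$, put $\hat e(z)=e(z)+e(-z)$. All vectors and scalars below are chosen rational.

**Case 1: $\hat e$ is not constant.** Negating $e$ if necessary, assume $\max\hat e>0$. Choose a generic $b$ that maximizes $\hat e$ and has $e(b)>0$. Choose a generic $y$ with $\hat e(y)<\hat e(b)$. Then

$$
F_b(y)+F_b(-y)=\int_{-\infty}^\infty\big(\hat e(y+xb)-\hat e(b)\big)dx<0. \tag{10}
$$

Choose $s\in\mathcal C$ so that no ratio of the crossing times of two different walls lies in $\Omega/x_{\max}$. This excludes only finitely many hyperplanes, and it makes the times distinct. Since $e(s)=0<e(b)$, some wall has $\tau_{ik}(s)>0$ and $d_{ik}(s)>0$. Put
$$b_3=\frac{\tau_{ik}(s)}{x_{\max}}\,b,\qquad b_2=\lambda y,\qquad b_1=Kb,$$
choosing first $\lambda$ and then $K$ sufficiently large. We examine the sublists of $B=\{b_1,b_2,b_3\}$ near $x=0$.

- $\psi_\emptyset$ is zero.
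- For $\{b_3\}$, every term of (9) is affine except that of the chosen wall. That term is a positive multiple of $(-x\,\tau_{ik}(y))_+$. Since $y$ is generic, it has a positive kink.
- For $\{b_2\}$ and $\{b_2,b_3\}$, observations (a) and (b), applied with $y$ in place of $b$, show that $\psi_A$ is affine.
- For sublists containing $b_1$, observation (b) replaces $G_{b_1}$ by a constant plus $f(0)F_b/K$. By (a), adding $b_3$ only adds a constant. If $b_2$ is absent, $\psi_A$ is affine, because $F_b$ is linear near $s$. If $b_2$ is present, (c) and (10) show that $\psi_A$ is quadratic with negative second derivative.

This is a gadget of negative curvature.

**Case 2: $\hat e$ is constant, and $P=P_b$ is neither convex nor concave for some rational $b\in\mathcal C$.** At generic points, the derivative of $P$ in direction $b$ is $-e$. If $P$ were odd, $e$ would be even, and then $2e=\hat e$ would be constant. So $P(y)+P(-y)$ is nonzero for some $y$. Negating $e$ if necessary, it is negative on a nonempty open set of directions.

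Since $P$ is continuous, piecewise linear and not concave, it has a positive kink across some facet between two of its linear pieces. Otherwise it would be concave on almost every line, and hence on every line. Choose $z_0$ in the relative interior of such a facet, and choose $y$ in the open set and transversal to the facet.

The effect vanishes on $\mathcal C$. So for all sufficiently small $z$,
$$G_{-b}(x_{\max}b+z)=\int f(x)\,e\big(z+(x_{\max}-x)b\big)\,dx=\beta P(z).$$
Take $B=\{-b,\lambda y\}$ and $s=x_{\max}b+\epsilon z_0$, choosing first $\lambda$ and then $\epsilon$ sufficiently small.

Without the column $-b$, all points stay in $\mathcal C$, so $\psi_A=0$ near $0$. The function $\psi_{\{-b\}}(x)=\beta P(\epsilon z_0+xy)$ is affine on each side of $0$ and has a positive kink. All breakpoints of $x\mapsto P(\epsilon z_0+xy)$ are $O(\epsilon)$. By (c), $\psi_B$ is therefore quadratic near $0$ with negative second derivative. This is again a gadget of negative curvature.

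**Case 3: $\hat e$ is constant, and $P_b$ is convex or concave for every rational $b\in\mathcal C$.** We show that this contradicts the hypothesis of the lemma.

For such $b$, constancy of $\hat e$ gives $F_b(z)=P_b(z)-P_b(-z)$, so $F_b$ is odd. On $\mathcal C$ we have $P_b=0$, so $F_b$ is concave or convex there. Any segment can be translated along $b$ into $\mathcal C$, and by (a) this changes $F_b$ by a constant. Hence $F_b$ is concave or convex on all of $\mathbb R^n$. Being odd, it is linear.

Let $z$ and $z'$ each have distinct crossing times. The order of those times persists when $b$ varies in a small neighborhood. Comparing the $i$th partial derivative of $F_b$ at $z$ and at $z'$ gives
$$\sum_{k\ne i}\frac{d_{ik}(z)-d_{ik}(z')}{b_i-b_k}=0$$
for all rational $b$ in that neighborhood, where $d_{ki}=d_{ik}$. The functions $1/(b_i-b_k)$, for $k\neq i$, are linearly independent. Thus $d_{ik}(z)=d_{ik}(z')$. Denote the common value by $-c_{ik}$.

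Every facet between two chambers is crossed by a line in direction $b$ with distinct crossing times. So $e(z)-\sum_{i<k}c_{ik}\mathbb 1_{z_i>z_k}$ has no jump between adjacent chambers, and it vanishes. Finally, $P_b=\sum c_{ik}(\tau_{ik})_+$ is convex only if all $c_{ik}\ge0$, and concave only if all $c_{ik}\le0$. Hence $e$ or $-e$ is a weighted Kendall distance. ∎

*Proof of Lemma 15.* Choose a rational $s\in\mathcal C$ and put $y=-s$. Then $e(s+xy)=C\,\mathbb 1_{x>1}$, where $C=\sum c_{ik}>0$. All columns will have the form $ay$, and we name them by their coefficients $a$.

For nonempty $A$, let $f_A$ be the density of $\sum_{a\in A}aX_a$. The kink of $\psi_A$ is $C\big(f_A(1-)-f_A(1+)\big)$, and $\psi_A''(0-)=-Cf_A'(1+)$. If $|A|\ge2$, then $f_A$ is continuous, so there is no kink.

**Case 1: $f$ is not peaked.** Then for some rational $a\ne0$, the density of $aX$ jumps upward at $1$, say by $J_1>0$. For small $\lambda>0$, put $a'=(1+\lambda^2)/x_{\max}$. The density of $a'X$ jumps downward at $1+\lambda^2$ by some $J_2\ge\beta x_{\max}/2$, and it is constant near $1$. Fix an integer $r$ with $r\beta x_{\max}/2>J_1$. Let $B$ consist of $a$, $r$ copies of $a'$, and $\lambda$.

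The only nonzero kink belongs to $\{a\}$, and it is negative. The empty list and the singletons contribute no curvature. Near $1$, the density for $\{a,\lambda\}$ has slope $f(0)J_1/\lambda$, and the density for each $\{a',\lambda\}$ has slope $-f(0)J_2/\lambda$.

Every remaining sublist contains two columns other than $\lambda$. Its slope is at most the total variation of the density of one of them times the maximum of the density of the other. This is $O(1)$ as $\lambda\to0$. Hence the sum defining $\Gamma$ is a positive constant times $(rJ_2-J_1)/\lambda$, plus $O(1)$. It is positive for small $\lambda$, so we have a gadget of negative curvature for $-e$.

**Case 2: $f$ is peaked but not even.** For all but finitely many $\rho\ne0$, the density of $X+\rho X'$ is affine near $0$, with slope
$$\gamma(\rho)=\frac1{|\rho|}\sum_{x\in\Omega}J(x)\,f(-x/\rho).$$
We claim that $\gamma(\rho)\ne0$ for some such rational $\rho$.

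Since $f$ is peaked, there are independent, finitely supported, positive variables $Y_+,Y_-$ with $f(\pm x)=f(0)\,\mathbb P[Y_\pm>x]$ for $x>0$. With primes denoting independent copies,
$$\frac{|\rho|\,\gamma(\rho)}{f(0)^2}=\begin{cases}\mathbb P[Y_-/Y_+<\rho]-\mathbb P[Y_+/Y_-<\rho]&\text{if }\rho>0,\\[2pt] \mathbb P[Y_-/Y_-'<|\rho|]-\mathbb P[Y_+/Y_+'<|\rho|]&\text{if }\rho<0.\end{cases}$$

Suppose that these differences always vanish. Let $u$ and $v$ be the characteristic functions of $\log Y_+$ and $\log Y_-$. Then $u\bar v=\bar uv$ and $u\bar u=v\bar v$. Multiplying gives $u^2=v^2$ near $0$, where neither function vanishes. Since $u(0)=v(0)=1$, we get $u=v$ near $0$, and then everywhere by analyticity. So $f$ is even, a contradiction. This proves the claim.

Take $B=\{K,\,K\rho,\,1/x_{\max}\}$, where $|K|$ is large and $K$ has the sign of $\gamma(\rho)$. The singleton $\{1/x_{\max}\}$ has a positive kink and contributes no curvature. If $A$ contains exactly one of the two large columns, then $f_A$ is constant near $1$. If it contains both, then $f_A$ is affine near $1$ with slope $|\gamma(\rho)|/K^2>0$. Hence this is a gadget for $e$ with negative curvature. ∎
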